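\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{center}
\textbf{Sharp Entry CLTs for Powers of Wigner Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let \(A=\frac{1}{\sqrt n}(a_{ij})\) be a real Wigner matrix whose entries have a fixed law with mean zero and variance one. Diaconu studied the normal fluctuations of the entries of \(A^p\) for \(p=n^{o(1)}\) and symmetric laws with more than eight moments. This work finds necessary and sufficient conditions for them. When \(p\ge c\log n,\) the variable \(\sqrt{n/C_p}\,(A^p)_{12},\) with \(C_p\) the Catalan number, converges in law to \(N(0,1)\) if and only if \(p=o(n^{2/3})\) and \(x^4\Pp(|a_{11}|>x)\to0.\) In this case every fixed corner of \(A^p,\) centered and scaled, converges to a GOE matrix. When \(p\to\infty\) and \(p=O(\log n),\) the off-diagonal CLT is equivalent to an explicit condition of Lindeberg type. For fixed \(p\ge4,\) once a multiple of \(A\) is subtracted, it is equivalent to \(x^{4(p-2)/(p-1)}\Pp(|a_{11}|>x)\to0.\)
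\end{abstract}

\section{Introduction}

Consider a real Wigner matrix \(A=\frac1{\sqrt n}(a_{ij})_{1\le i,j\le n},\) where \(A=A^T\) and
\begin{equation}\label{W}\tag{W1}
(a_{ij})_{1\le i\le j\le n}\text{ are i.i.d., their law does not depend on }n,\quad \E[a_{11}]=0,\quad \E[a_{11}^2]=1.
\end{equation}
Large powers of \(A\) are a classical means of reaching the edge of its spectrum. For symmetric subgaussian laws, Sinai and Soshnikov~\cite{SS} proved that \(\tr(A^p)\) has Gaussian fluctuations when \(p\to\infty\) and \(p=o(n^{2/3}),\) and Soshnikov~\cite{So} obtained edge universality from \(p\) of order \(n^{2/3}.\) The entries of \(A^p\) depend on the eigenvectors as well. Theorem 1 of Diaconu~\cite{Di} states that
\begin{equation}\label{old}
\sqrt{\frac{n}{C_p-C_{p/2}^2\chi_{2|p}}}\,(A^p)_{12}\Rightarrow N(0,1),\qquad C_p=\frac1{p+1}\binom{2p}{p},
\end{equation}
if \(a_{11}\) is symmetric, \(\E[|a_{11}|^{8+\epsilon}]<\infty,\) and \(p=n^{o(1)};\) it has a companion statement for the diagonal entries of even powers. That paper expects its range of \(p\) to be suboptimal and points to \(n^{2/3}\) as a barrier.

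Three other lines of work bear on (\ref{old}): \((i)\) fixed test functions, \((ii)\) mesoscopic scales, and \((iii)\) heavy tails. For \((i),\) the limit law of the entries of \(f(A)\) was found by Lytova and Pastur~\cite{LP} in the Gaussian case, and by Pizzo, Renfrew, and Soshnikov~\cite{PRS} under a finite fourth moment (see also \cite{ORS}, \cite{Du}). For \((ii),\) Knowles and Yin~\cite{KY} treat resolvent entries at real points slightly outside the spectrum, under subexponential decay. Cipolloni, Erd\H os, and Schr\"oder~\cite{CES} prove a CLT for \(\tr(f(A)M)\) on mesoscopic scales. They assume all moments are finite and \(\tr(MM^*)\ge n^\epsilon\|M\|^2,\) which excludes single entries. For \((iii),\) Lee and Yin~\cite{LY} showed that the Tracy--Widom law holds exactly when
\begin{equation}\label{LY}\tag{W2}
\lim_{x\to\infty}x^4\,\Pp(|a_{11}|>x)=0.
\end{equation}
Under (\ref{LY}), a recent preprint of Kwak~\cite{Kw} gives the limit of the spectral measure of a deterministic vector on the scale \(n^{-2/3}.\) When (\ref{LY}) fails, an entry of \(A\) of size \(\theta>1\) creates eigenvalues near \(\pm\rho(\theta),\) where
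\[\rho(\theta)=\theta+\theta^{-1}\]
(see \cite{Di2} for tail index \(4,\) and \cite{ABP} for smaller indices).

This paper replaces the hypotheses behind (\ref{old}) by necessary and sufficient ones. Informally, there are two obstructions. First, about \(np^{-3/2}\) eigenvalues contribute to \(A^p,\) and a normal limit requires this number to diverge. Second, an eigenvalue \(\rho(\theta)\) adds about \(\rho(\theta)^{p-2}/n\) to a typical entry of \(A^p,\) and these additions must be small compared with \(\sqrt{C_p/n}.\)

The proofs do not count cycles. As in \cite{PRS}, they start from a Schur complement and a CLT for quadratic forms. The separation of the large entries follows \cite{LY}, the cumulant estimate in Lemma~\ref{loop} follows the method of \cite{KKP} and \cite{LS}, and Lemma~\ref{spread} uses the small-ball method of Koltchinskii and Mendelson~\cite{KM}. The main additional ingredients are a trace-norm bound for the effect of the large entries on all powers up to order \(n^{2/3},\) and a proof that a large eigenvalue is felt by a positive fraction of the entries of \(A^p.\)

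\section{Main Results}

Let \(\nu\) be the semicircle law on \([-2,2],\) and \(m_p=C_{p/2}\chi_{2|p}\) its moments. For integers \(p=p(n)\ge2,\) put
\[v_p=C_p-m_p^2-m_{p+1}^2,\qquad \tilde A_p=\sqrt{\frac n{v_p}}\,\big(A^p-m_pI-m_{p+1}A\big).\]
If \(p\to\infty,\) then \(v_p/C_p\to1\) and \(m_{p+1}^2/v_p\to0,\) so \(\tilde A_p\) can be replaced below by \(\sqrt{n/C_p}\,(A^p-m_pI).\) Write \([M]_k\) for the upper left \(k\times k\) corner of \(M.\) Let \(\mathrm{GOE}_k\) be the symmetric \(k\times k\) matrix whose entries on and above the diagonal are independent centered normal variables, of variance \(2\) on the diagonal and \(1\) off it.

\begin{theorem}\label{th1}
Assume (\ref{W}) and \(p\ge c\log n\) for some \(c>0.\) The following are equivalent:

\((a)\) \((\tilde A_p)_{12}\Rightarrow N(0,1);\)

\((b)\) \([\tilde A_p]_k\Rightarrow\mathrm{GOE}_k\) for every fixed \(k;\)

\((c)\) \(p=o(n^{2/3})\) and (\ref{LY}) holds.
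\end{theorem}

Sufficiency comes from the next result, in which \(p\) may grow arbitrarily slowly. Let
\[\kappa_n=\E[a_{11}^4\chi_{|a_{11}|\le n^{1/4}}].\]

\begin{theorem}\label{th2}
Assume (\ref{W}), (\ref{LY}), \(p\to\infty,\) and \(p=o(n^{2/3}).\) For fixed \(k\ge1,\) \([\tilde A_p]_k\Rightarrow\mathrm{GOE}_k\) if and only if \(\kappa_n\chi_{2|p}=o(p^{3/2}).\)
\end{theorem}

Since (\ref{LY}) gives \(\kappa_n=o(\log n),\) the last condition holds if \(p\ge c(\log n)^{2/3}.\) It also holds if \(p\) is odd, or if \(\E[a_{11}^4]<\infty.\) For small \(p,\) the off-diagonal entries tolerate tails heavier than (\ref{LY}).

\begin{theorem}\label{th3}
Assume (\ref{W}).

\((a)\) For fixed \(p\ge4,\) \((\tilde A_p)_{12}\Rightarrow N(0,1)\) if and only if
\begin{equation}\label{fixed}
\lim_{x\to\infty}x^{4(p-2)/(p-1)}\,\Pp(|a_{11}|>x)=0.
\end{equation}

\((b)\) For \(p\to\infty\) with \(p=O(\log n),\) \((\tilde A_p)_{12}\Rightarrow N(0,1)\) if and only if
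\begin{equation}\label{lind}
\lim_{n\to\infty}n^2\,\E\Big[\min\Big(1,\frac{\rho(|a_{11}|/\sqrt n)^{2p-4}}{nC_p}\Big)\chi_{|a_{11}|>\sqrt n}\Big]=0.
\end{equation}
\end{theorem}

The exponents in (\ref{fixed}) are \(\frac83,3,\frac{16}5,\dots,\) and they increase to \(4.\) For an example at the boundary, let \(\Pp(|a_{11}|>x)\asymp x^{-4}.\) The expression in (\ref{lind}) is then at most \(C\rho(\theta)^{2p}/n+C\theta^{-4}\) for every \(\theta>1.\) Hence the off-diagonal CLT holds when \(p\to\infty\) and \(p=o(\log n),\) while Theorem~\ref{th1} shows it fails when \(p\ge c\log n.\)

The normalization differs from the one printed in \cite{Di} in two respects. For bounded odd \(p,\) the term \(m_{p+1}A\) must be removed, since the law of \(a_{12}\) would otherwise survive in the limit, as it does in \cite{PRS}. In Theorem~\ref{th2}, the diagonal variance is twice the off-diagonal one, in agreement with \cite{LP}. Note also that the necessity statements refer to the normalization \(\tilde A_p,\) and that Theorem~\ref{th3} makes no claim about diagonal entries.

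Theorems~\ref{th2}, \ref{th1}, and \ref{th3} are proved in sections~\ref{s3}, \ref{s4}, and \ref{s5}, respectively. The Appendix collects the required facts on Catalan numbers.

\section{Entry CLTs}\label{s3}

Throughout, (\ref{W}) is assumed, \(n\) is large, and ``with high probability'' means with probability tending to \(1.\) The operator, Frobenius, and trace norms are \(\|\cdot\|,\|\cdot\|_2,\|\cdot\|_1.\) For a symmetric matrix \(M,\) its eigenvalues are \(\lambda_1(M)\ge\lambda_2(M)\ge\dots,\) \(\bar M=M/2,\) and \(M^\circ\) is \(M\) with its diagonal set to zero. Let
\[\mu_l=2^{-l}m_l,\qquad r_l=n(1+l)^{-3/2},\qquad b_p=m_{p+2}-m_p,\qquad \phi_p(x)=\sum_{0\le l\le p-2}m_{p-l}x^l.\]
Lemma~\ref{cat} in the Appendix gives
\begin{equation}\label{facts}
\int\phi_p\,d\nu=b_p,\qquad\int\phi_p^2\,d\nu=v_p,\qquad nv_p\asymp4^pr_p,\qquad \frac{b_p^2}{v_p}\asymp p^{-3/2}\chi_{2|p},
\end{equation}
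\begin{equation}\label{conv}
\sum_{l\ge0}\mu_l=2,\qquad n\mu_l\le Cr_l,\qquad\sum_{0\le l\le p}\mu_{p-l}(1+l)^{-t}\le Cp^{-t}\quad(0\le t\le\tfrac32).
\end{equation}

Fix \(k,\) let \(N=n-k,\) and write
\[A=\begin{pmatrix}[A]_k&X^T\\X&B\end{pmatrix},\qquad\sqrt nX=(\xi_1,\dots,\xi_k),\qquad\Phi=\frac{\phi_p(B)}{\sqrt{nv_p}}.\]
The series \(\mathcal M(w)=\sum m_lw^l\) satisfies \(\mathcal M=1+w^2\mathcal M^2.\) The Schur complement formula therefore gives the identity of formal power series
\[\sum_{l\ge0}w^l[A^l]_k=(\mathcal M^{-1}I-Y)^{-1}=\sum_{d\ge0}\mathcal M^{d+1}Y^d,\qquad Y=w[A]_k+\sum_{l\ge0}w^{l+2}(X^TB^lX-m_lI).\]
Because \(w^2\mathcal M^2=\mathcal M-1,\) the coefficient of \(w^p\) in \(\mathcal M^2Y\) is \(m_{p+1}[A]_k+X^T\phi_p(B)X-b_pI.\) Let \(\mathcal E_p\) be the coefficient of \(w^p\) in \(\sum_{d\ge2}\mathcal M^{d+1}Y^d.\) Then for \(1\le i,j\le k,\)
\begin{equation}\label{schur}
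(\tilde A_p)_{ij}=\xi_i^T\Phi\xi_j-\chi_{i=j}\,b_p\sqrt{n/v_p}+\sqrt{n/v_p}\,(\mathcal E_p)_{ij}.
\end{equation}
All three theorems rest on this identity. The subsections below are arranged as follows:
\begin{itemize}
\item \ref{s31} treats forms in \(\xi_1,\dots,\xi_k;\)
\item \ref{s32} separates the large entries of \(B;\)
\item \ref{s33} estimates the traces and diagonals of the powers of \(B;\)
\item \ref{s34} bounds \(\mathcal E_p\) and proves Theorem~\ref{th2}.
\end{itemize}

\subsection{Quadratic Forms}\label{s31}

\begin{lemma}\label{forms}
\((a)\) Let \(\Theta\) be symmetric and independent of \(X,\) with \(\|\Theta\|_2\to1\) and \(\|\Theta\|\to0\) in probability. Then \(\xi_1^T\Theta\xi_2\Rightarrow N(0,1).\) If also \(\Theta=\Theta^\circ,\) then \((\xi_i^T\Theta\xi_j)_{i,j\le k}\Rightarrow\mathrm{GOE}_k.\)

\((b)\) Let \(Z\) range over the variables \(u^T\xi_1,\) \(\xi_1^T\Theta\xi_2,\) \(\xi_1^T\Theta^\circ\xi_1\) that satisfy \(\E[Z^2]=1,\) with \(u,\Theta\) deterministic and \(N\) arbitrary. Then the variables \(Z^2\) are uniformly integrable, and \(\Pp(|Z|\ge\frac12)\ge c_0\) for some \(c_0>0\) depending only on the law of \(a_{11}.\)
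\end{lemma}

\begin{proof}
A theorem of de Jong (\cite{dJ}, Theorem 5.2) gives \(\xi^TM\xi/\|M\|_2\Rightarrow N(0,2)\) whenever \(\xi\) consists of independent copies of \(a_{11},\) and \(M\) is deterministic and symmetric with \(M=M^\circ,\) \(\|M\|=o(\|M\|_2).\) Apply it, conditionally on \(\Theta,\) to \(M=D\otimes\Theta\) for a fixed symmetric \(k\times k\) matrix \(D.\) This matrix has zero diagonal if \(D\) or \(\Theta\) does, so \((a)\) follows by the Cram\'er--Wold device.

For \((b),\) split each coordinate of each \(\xi_i\) into a bounded centered part and a centered part of small variance. For any \(\epsilon>0\) this gives \(Z=Z'+Z''\) with \(\E[Z'^4]\le C(\epsilon)\) and \(\E[Z''^2]\le\epsilon,\) whence uniform integrability. The last claim follows from it and \(\E[Z^2\chi_{|Z|\ge1/2}]\ge\frac34.\)
\end{proof}

\subsection{Large Entries}\label{s32}

In this subsection and the next, \(k=0\) (that is, \(B=A\)) is allowed. Fix \(\delta=10^{-3},\) \(\delta_1=\delta/100,\) and let \(\hat a\) have the law of \(a_{11}\) conditioned on \(|a_{11}|\le n^{1/2-\delta}.\) Form the symmetric matrix \(\hat B\) from \(B\) by replacing each \(a_{ij}\) with \(|a_{ij}|>n^{1/2-\delta}\) by an independent copy of \(\hat a.\) Let \(S\) be the set of rows containing a replaced entry; it is independent of \(\hat B.\) Write
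\[B=\hat B+L,\qquad\hat B=\gamma H+J,\qquad J=\E[\hat B],\qquad\gamma^2=\tfrac Nn\operatorname{Var}(\hat a)\le1.\]
The matrix \(J\) has rank at most one. The entries \((h_{ij})_{i\le j}\) of \(H\) are i.i.d., centered, of variance \(1/N,\) and bounded by \(2n^{-\delta}.\)

Let \(G(z)=(z-H)^{-1}\) and \(g(z)=\int(z-x)^{-1}d\nu(x),\) so that \(g+1/g=z.\) Two published results on such matrices \(H\) are used.

\smallskip
\((R1)\) (\cite{EKYY}, Theorem 2.8, Remark 2.18, Lemma 4.4; see also \cite{LY}, Lemma 3.1.) There is an event \(\Omega,\) with \(\Pp(\Omega^c)=O(n^{-D})\) for every \(D,\) on which \(\|H\|\le2+n^{-\delta},\) the unit eigenvectors \(u\) of \(H\) satisfy \(\max_iu_i^2\le n^{\delta_1-1},\) and
\[\max_{i,j}|G_{ij}(z)-g(z)\chi_{i=j}|\le n^{-\delta/2}\qquad\text{for }|\operatorname{Re}z|\le5,\ n^{-2/3}\le|\im z|\le3.\]

\((R2)\) (\cite{LY}, Theorem 3.7.) The variables \(N^{2/3}(\lambda_1(\pm H)-2)\) converge to the Tracy--Widom law if, in addition,
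\begin{equation}\label{hmom}
\E[|h_{ij}|^3]\le CN^{-3/2},\qquad\E[h_{ij}^4]\le CN^{-2}\log N.
\end{equation}

Condition (\ref{LY}) implies (\ref{hmom}), as well as
\begin{equation}\label{W3}\tag{W3}
\E[|a_{11}|^\alpha]<\infty\quad\text{for all }0<\alpha<4.
\end{equation}
Let \(\Pi:\R^S\to\R^N\) be the coordinate embedding and \(\Gamma_l=\Pi^T\bar H^l\Pi.\) Given \(H\) and \(|S|,\) the set \(S\) is uniformly distributed, so
\begin{equation}\label{offd}
\E\big[\|\Gamma_l^\circ\|_2\,\big|\,H,|S|\big]\le\frac{|S|}N(\tr\bar H^{2l})^{1/2}.
\end{equation}

\begin{lemma}\label{trunc}
Under (\ref{W3}), \(1-\gamma+\|J\|\le n^{4\delta-1},\) and the following hold with high probability: \(|S|\le n^{5\delta},\) no diagonal entry is replaced, no row contains two replaced entries, and
\begin{equation}\label{short}
\max_{l\le n^{\delta/4}}\max_i|(\bar H^l)_{ii}-\mu_l|\le Cn^{-\delta/2},\qquad\sum_{l\le n^{\delta/4}}\|\Gamma_l-\mu_lI\|\le Cn^{-\delta/4}.
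\end{equation}
\end{lemma}

\begin{proof}
For \(\tau=n^{1/2-\delta}\) and \(d\in\{0,1,2\},\) (\ref{W3}) gives \(\E[|a_{11}|^d\chi_{|a_{11}|>\tau}]\le\tau^{d-4+o(1)}.\) The cases \(d=1,2\) bound \(\|J\|\) and \(1-\gamma.\) The case \(d=0\) shows that an entry is replaced with probability at most \(n^{-2+4\delta+o(1)},\) and the three claims on \(S\) follow by first moment bounds.

For the first part of (\ref{short}), apply Cauchy's formula on \(|z|=2+2n^{-\delta},\) where \(|z/2|^l\le e,\) together with \((R1).\) The arcs with \(|\im z|\le n^{-2/3}\) contribute \(O(n^{\delta-2/3}).\) The second part follows from the first, (\ref{offd}), and the bound \(\tr\bar H^{2l}\le eN\) on \(\Omega.\)
\end{proof}

\subsection{Trace Estimates}\label{s33}

Reaching every \(p=o(n^{2/3})\) requires an estimate on \(s(z)=\frac1N\tr G(z)\) with no logarithmic loss at \(\im z=n^{-2/3}.\)

\begin{lemma}\label{loop}
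Assume (\ref{LY}). If \(z=x+\mathrm iy,\) \(n^{-2/3}\le y\le1,\) and \(\big||x|-2\big|\le3y,\) then
\[\E[|s(z)-g(z)|^2]\le Cn^{-4/3}y^{-1}.\]
\end{lemma}

\begin{proof}
Put
\[P=1-zs+s^2=(s-g)(s-1/g),\qquad\theta=\sqrt y+|s-g|,\qquad\psi=\frac\theta{Ny}.\]
In this domain \(|\im g|\asymp|g-1/g|\asymp\sqrt y\) (\cite{EKYY}, Lemma 3.2). Since \(\im s<0\) and \(\im(1/g)\ge|\im g|,\) we have \(|s-1/g|\ge c\sqrt y,\) and hence \(|s-1/g|\ge c'\theta.\) Consequently,
\begin{equation}\label{stab}
\theta|s-g|\le C|P|,\qquad\theta^2\le C(y+|P|),\qquad|\im s|+|2s-z|\le C\theta.
\end{equation}
It thus suffices to prove \(\E[|P|^2]\le Cn^{-4/3}.\) Note that \(N^{-1}\le\psi\le\theta\) and \(\|G\|_2^2=N|\im s|/y\le CN^2\psi.\)

The identity \(zG-I=HG\) gives
\[\E[|P|^2]=\E[s^2P^*]-\frac1N\sum_{i,j}\E[h_{ij}G_{ij}P^*],\]
where \(P^*\) is the complex conjugate. For a centered variable \(h\) with \(|h|\le2n^{-\delta},\) Taylor's formula yields
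\[\E[hF(h)]=\E[h^2]\E[F'(h)]+\tfrac12\E[h^3]\E[F''(h)]+O\Big(\E[h^4]\sup_{|t|\le2n^{-\delta}}|F'''(t)|\Big).\]
Apply this to \(h=h_{ij}\) and \(F=G_{ij}P^*,\) conditionally on the other entries, and write \(\partial=\partial/\partial h_{ij}.\)

\emph{First derivatives.} We have
\[(1+\chi_{i=j})\partial G_{ij}=G_{ii}G_{jj}+G_{ij}^2,\qquad(1+\chi_{i=j})\partial P=\tfrac2N(2s-z)(G^2)_{ij}.\]
Therefore \(N^{-2}\sum\partial G_{ij}=s^2+O(\psi),\) which cancels \(\E[s^2P^*],\) and
\[N^{-2}\sum|G_{ij}\partial P|\le C\theta N^{-3}y^{-1}\|G\|_2^2\le C\psi^2.\]

\emph{Higher derivatives.} The event \(\Omega^c\) contributes \(O(n^{-2}),\) because all quantities are bounded by a power of \(n.\) On \(\Omega,\) the entries of \(G\) are bounded, and the eigenvector bound shows that its columns have squared norm \(O(n^{\delta_1}N\psi).\) Changing \(h_{ij}\) to \(t\) turns \(G\) into \(G^t=G+GVG,\) where \(V\) is supported on \(\{i,j\}^2\) and \(\|V\|\le1.\) So \(G^t\) obeys the same two bounds.

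Denote the corresponding values of \(s,P\) by \(s^t,P^t.\) The difference \(s^t-s\) and its first three derivatives in \(t\) are finite sums of terms, each equal to \(N^{-1}\) times an entry of \(G^2\) or \((G^t)^2\) times bounded factors. They are thus \(O(n^{\delta_1}\psi).\) It follows that \(P^t-P=(2s-z)(s^t-s)+(s^t-s)^2\) and its first three derivatives are \(O(n^{2\delta_1}\theta\psi).\) Finally, every term of \(\partial^2G_{ij}\) contains a factor \(G_{ij},\) so \(N^{-2}\sum|\partial^2G_{ij}|\le C\sqrt\psi.\)

Together with (\ref{hmom}), these estimates give
\[\E[|P|^2]\le C\,\E\Big[\psi|P|+\psi^2+N^{-1/2}\big(\sqrt\psi\,|P|+n^{2\delta_1}\theta\psi\big)+\frac{\log N}N|P|\Big]+Cn^{-2}.\]
Here \(N^{-1/2}\sqrt\psi\le\psi.\) By (\ref{stab}), both \(\psi^2\) and \(n^{-1/3}\theta\psi\) are at most \(C(n^{-4/3}+n^{-2/3}|P|).\) Young's inequality absorbs the terms containing \(|P|\) into the left-hand side, leaving \(\E[|P|^2]\le Cn^{-4/3}.\)
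\end{proof}

\begin{lemma}\label{traces}
Assume (\ref{LY}), and fix \(K\ge1,\epsilon>0.\) There are a constant \(C\) and events \(\Omega_1,\) independent of \(([A]_k,X)\) jointly with \(B,\) such that \(\Pp(\Omega_1)\ge1-\epsilon\) for large \(n,\) and for all \(0\le l\le l_0:=\lfloor Kn^{2/3}\rfloor,\)
\begin{equation}\label{tr1}
\E[(\tr\bar B^l-n\mu_l)^2\chi_{\Omega_1}]\le Cr_l^{2/3},
\end{equation}
\begin{equation}\label{tr2}
\|\bar B\|^l\le C,\qquad\sum_i((\bar B^l)_{ii}-\mu_l)^2\le Cn^{-\delta/4}r_l\qquad\text{on }\Omega_1.
\end{equation}
\end{lemma}

\begin{proof}
By \((R2),\) there is a constant \(\omega\ge1\) such that, with \(\eta=\omega n^{-2/3},\) the event \(\Omega_0=\Omega\cap\{\|H\|\le2+\eta/2\}\) has probability at least \(1-\epsilon/2.\) The event \(\Omega_1\) is obtained from \(\Omega_0\) by discarding several events of probability \(o(1),\) all determined by \(B\) and \(\hat B.\) Note that \(r_l\ge c\) for \(l\le l_0,\) and that \(\|\bar H\|^l\le C\) on \(\Omega_0.\)

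\underline{Step 1.} \emph{Traces of \(H.\)} Consider the rhombus with vertices \(\pm(2+\eta),\pm\mathrm i.\) Its boundary points \(z=x+\mathrm iy\) satisfy \(|z|\le2+\eta-|y|,\) so \(|z/2|^l\le Ce^{-l|y|/2}.\) We claim that they also satisfy
\[\E[|s(z)-g(z)|^2\chi_{\Omega_0}]\le Cn^{-4/3}|y|^{-1}.\]
For \(|y|\ge\eta,\) this is Lemma~\ref{loop}. For \(|y|<\eta,\) let \(z_0\) be the nearer of the points \(\pm2+\mathrm i\eta.\) Then \(|z-z_0|\le C\eta,\) and \(|z-\lambda|\ge c|z_0-\lambda|\) for real \(\lambda\) with \(|\lambda|\le2+\eta/2.\) Hence \(|s(z)-s(z_0)|\le C|\im s(z_0)|\) on \(\Omega_0,\) and likewise for \(g.\) This gives \(|s(z)-g(z)|\le C(\sqrt\eta+|s(z_0)-g(z_0)|),\) and the claim follows from Lemma~\ref{loop} at \(z_0.\) By Cauchy's formula and Minkowski's inequality,
\begin{equation}\label{trH}
\E[(\tr\bar H^l-N\mu_l)^2\chi_{\Omega_0}]^{1/2}\le Cn^{1/3}\int_0^1e^{-ly/2}y^{-1/2}dy\le Cr_l^{1/3}.
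\end{equation}

Apply Markov's inequality at \(l=2,4,8,\dots,\) and use \(\tr|\bar H|^l\le C\tr|\bar H|^{l'}\) for \(l'\le l\le l_0.\) After discarding an event of probability \(o(1),\) for all \(l\le l_0,\)
\begin{equation}\label{deloc}
\tr|\bar H|^l\le n^{\delta_1}r_l,\qquad\max_i(|\bar H|^l)_{ii}\le n^{2\delta_1}(1+l)^{-3/2}.
\end{equation}
The second inequality follows from the first and the eigenvector bound in \((R1).\)

\underline{Step 2.} \emph{Restoring the large entries.} Discard the exceptional event of Lemma~\ref{trunc}. Discard also \(\{\max|B_{ij}|>\frac14\},\) which has probability \(o(1)\) by (\ref{LY}). Then \(D:=\gamma^{-1}\Pi^T\bar L\Pi\) satisfies \(\|D\|\le\frac16.\)

In the range \(n^{\delta/4}<l\le l_0,\) the norms of the diagonal parts of \(\Gamma_l\) sum to \(O(n^{2\delta_1-\delta/8})\) by (\ref{deloc}). By (\ref{offd}), the sum of \(\|\Gamma_l^\circ\|_2\) has conditional expectation \(O(n^{5\delta+\delta_1-1/2}l_0^{1/4})=o(1).\) Discard the event that this sum exceeds \(\frac12.\) Then (\ref{short}), (\ref{deloc}), and \(\|\Gamma_l\|\le\sum_{i\in S}(|\bar H|^l)_{ii}\) give
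\[\sum_{l\le l_0}\|\Gamma_l\|\le3,\qquad\sum_{l\le l_0}\sqrt{1+l}\,\|\Gamma_l\|\le n^{5\delta+3\delta_1},\qquad\|\bar H^l\Pi\|_2^2\le Cn^{5\delta+2\delta_1}(1+l)^{-3/2}.\]

Let \(Q=(I-w\bar H)^{-1}\) and \(H_1=H+L/\gamma.\) As formal series,
\[(I-w\bar H_1)^{-1}-Q=Q\Pi W\Pi^TQ,\qquad W=\sum_{l\ge1}W_lw^l:=\sum_{d\ge0}wD\,(\Pi^TQ\Pi\,wD)^d.\]
Since the square root is subadditive,
\[\sum_{l\le l_0}\sqrt l\,\|W_l\|\le\sum_{d\ge0}6^{-d-1}\big(3^d+d3^{d-1}n^{5\delta+3\delta_1}\big)\le Cn^{5\delta+3\delta_1}.\]
Now take the coefficient of \(w^l.\) Using \(\sum_{l_1+l_2=t}(1+l_1)^{-3/4}(1+l_2)^{-3/4}\le C(1+t)^{-1/2}\) and \(1+l\le(1+l')(1+l-l'),\) we obtain
\[\|\bar H_1^l-\bar H^l\|_1\le\sum_{l_1+l'+l_2=l}\|\bar H^{l_1}\Pi\|_2\,\|W_{l'}\|\,\|\bar H^{l_2}\Pi\|_2\le Cn^{10\delta+5\delta_1}(1+l)^{-1/2}.\]
For \(l=l_0\) the right-hand side is \(o(1),\) so \(\|\bar H_1\|\le1+C/l_0.\) Since \(B=\gamma H_1+J,\) also \(\|\bar B\|\le1+C/l_0,\) which is the first part of (\ref{tr2}).

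A telescoping sum gives \(\|\bar B^l-\gamma^l\bar H_1^l\|_1\le Cl\|J\|_1\le Cln^{4\delta-1}.\) Moreover, \((1-\gamma^l)\|\bar H^l\|_1\le ln^{4\delta+\delta_1-1}r_l.\) Because \(l/n\le C(1+l)^{-1/2},\) these bounds add up to
\begin{equation}\label{nuc}
\|\bar B^l-\bar H^l\|_1\le n^{11\delta}(1+l)^{-1/2}=n^{11\delta-1/3}r_l^{1/3}.
\end{equation}

\underline{Step 3.} Inequalities (\ref{trH}) and (\ref{nuc}) prove (\ref{tr1}). The sum \(\sum_i((\bar H^l)_{ii}-\mu_l)^2\) is at most \(Cn^{-5\delta/8}r_l\) for \(l\le n^{\delta/4}\) by (\ref{short}), and at most \(Cn^{4\delta_1-3\delta/8}r_l\) for larger \(l\) by (\ref{deloc}). With (\ref{nuc}), this completes (\ref{tr2}).
\end{proof}

\subsection{Proof of Theorem~\ref{th2}}\label{s34}

Assume (\ref{LY}) and, for the moment, only \(p=O(n^{2/3}).\) Apply Lemma~\ref{traces} with \(l_0\ge2p\) and an arbitrary \(\epsilon.\) The event \(\mathcal F\) that all coordinates of \(\xi_1,\dots,\xi_k\) are at most \(n^{1/4}\) in absolute value has probability \(1-o(1).\) Also, \(\kappa_n=o(\log n)\) and \(\E[a_{11}^2\chi_{|a_{11}|>n^{1/4}}]=o(n^{-1/2}).\) Treating separately the diagonal and off-diagonal parts of a deterministic symmetric matrix \(\Theta,\) we find
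\begin{equation}\label{qf}
\E[(\xi_i^T\Theta\xi_j-\chi_{i=j}\tr\Theta)^2\chi_{\mathcal F}]\le C\|\Theta\|_2^2\log n.
\end{equation}

Consider first the remainder in (\ref{schur}). Let \(y_l\) be \(2^{-l}\) times the norm of the coefficient of \(w^l\) in \(Y,\) and let \(u=\mu*y\) be the convolution of the two sequences. By (\ref{tr1}) and (\ref{qf}), for \(1\le l\le p,\)
\[\E[y_l^2\chi_{\Omega_1\cap\mathcal F}]\le Cn^{-1}l^{-3/2}\log n.\]
By (\ref{conv}), \(u_l\) obeys the same bound. Thus \(\Sigma:=\sum_{l\le p}\sqrt l\,u_l^2=O_\Pp(n^{-1}\log^2n),\) and \(\sum_{l\le p}u_l\le\sqrt{p\Sigma}=o_\Pp(1).\) For \(d\ge2\) and \(l\le p,\) the subadditivity of \(l^{1/4}\) and the Cauchy--Schwarz inequality give
\[l^{1/4}(u^{*d})_l\le d\,\Sigma\,(p\Sigma)^{(d-2)/2}.\]
Hence \(2^{-p}\|\mathcal E_p\|\le\sum_{d\ge2}(\mu*u^{*d})_p\le Cp^{-1/4}\Sigma\) with high probability, and
\begin{equation}\label{rem}
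\sqrt{n/v_p}\,\|\mathcal E_p\|=O_\Pp(\sqrt{p/n}\,\log^2n)=o_\Pp(1).
\end{equation}

Now let \(p\to\infty\) and \(p=o(n^{2/3}),\) so that \(r_p\to\infty.\) We have \(2^{-p}\phi_p(B)=\sum_{l\le p-2}\mu_{p-l}\bar B^l,\) and by (\ref{facts}),
\[4^{-p}\big(\tr\phi_p(B)^2-nv_p\big)=\sum_{l,l'\le p-2}\mu_{p-l}\mu_{p-l'}\big(\tr\bar B^{l+l'}-n\mu_{l+l'}\big).\]
Lemma~\ref{traces}, (\ref{conv}), and \(r_{l+l'}\le r_l\) therefore yield
\[\|\Phi\|=O_\Pp(r_p^{-1/2}),\qquad\|\Phi\|_2^2=1+O_\Pp(r_p^{-2/3}),\qquad\tr\Phi-b_p\sqrt{n/v_p}=O_\Pp(r_p^{-1/6}),\]
\[\sum_i\Big(\Phi_{ii}-\frac{b_p}{\sqrt{nv_p}}\Big)^2=O_\Pp(n^{-\delta/4}).\]
In particular \(\|\Phi-\Phi^\circ\|_2=o_\Pp(1),\) and Lemma~\ref{forms} gives \((\xi_i^T\Phi^\circ\xi_j)_{i,j\le k}\Rightarrow\mathrm{GOE}_k.\) Combining these estimates with (\ref{schur}), (\ref{qf}), and (\ref{rem}),
\[(\tilde A_p)_{ij}=\xi_i^T\Phi^\circ\xi_j+\chi_{i=j}\,\sigma_nZ_i+o_\Pp(1),\]
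where
\[\sigma_n^2=\frac{\kappa_nb_p^2}{v_p}\asymp\kappa_np^{-3/2}\chi_{2|p},\qquad Z_i=\frac1{\sqrt{n\kappa_n}}\sum_{t\le N}\Big(\xi_{it}^2\chi_{|\xi_{it}|\le n^{1/4}}-\E[a_{11}^2\chi_{|a_{11}|\le n^{1/4}}]\Big).\]
Since \(\E[Z_i^2]\le1,\) the convergence to \(\mathrm{GOE}_k\) holds if \(\sigma_n\to0.\)

Otherwise, \(\sigma_n\to\sigma\in(0,\infty]\) along a subsequence, on which \(\kappa_n\to\infty.\) The summands of \(Z_1\) are bounded by \(\kappa_n^{-1/2},\) so \(Z_1\Rightarrow N(0,1),\) \(\E[Z_1^2]\to1,\) and \(\E[Z_1^4]\le C.\) If \(\sigma=\infty,\) then \((\tilde A_p)_{11}\) is not tight. If \(\sigma<\infty,\) the variables \((\xi_1^T\Phi^\circ\xi_1+\sigma_nZ_1)^2\chi_{\|\Phi^\circ\|_2\le2}\) are uniformly integrable by Lemma~\ref{forms}. Their means tend to \(2+\sigma^2,\) because the two terms are uncorrelated given \(B.\) In both cases \((\tilde A_p)_{11}\) cannot converge to \(N(0,2).\) \qed

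\section{Necessary Conditions}\label{s4}

This section derives tail bounds on \(a_{11}\) from the tightness of \((\tilde A_p)_{12}\) (subsection~\ref{s41}), and then completes Theorem~\ref{th1} (subsection~\ref{s42}).

\subsection{Outlying Eigenvectors}\label{s41}

\begin{lemma}\label{spread}
Let \(p\ge3,\) and suppose \((\tilde A_p)_{12}\) is tight. Let \(\tau=\tau(n)\) satisfy \(n\Pp(|a_{11}|>\tau)\to0,\) and let \(K=K(n)\ge1.\) Suppose that, with high probability, some matrix \(A'\) with \(\|A'\|\le K\) agrees with \(A\) wherever \(|a_{ij}|\le\tau.\) Then, with high probability,
\[\|A\|^{p-2}\le128n\Lambda^p,\qquad\Lambda:=16K^2/\sqrt{c_0}.\]
\end{lemma}

\begin{proof}
Let \(T\) be the set of rows containing some \(|a_{ij}|>\tau,\) so that \(|T|=o_\Pp(n).\) Condition on the positions of these entries. The vectors \(\zeta_i=(a_{ij})_{j\in T},\) \(i\notin T,\) are then i.i.d. Each has the law of \(|T|\) independent copies of \(a_{11},\) conditioned on an event of probability \(1-o(1).\) By Lemma~\ref{forms}, \(\Pp(|\zeta_i^Tu|\ge\|u\|/2)\ge c_0-o(1)\) uniformly in \(u\in\R^T.\)

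Unions of two half-spaces in \(\R^T\) form a class of VC dimension \(O(|T|+1).\) Empirical frequencies over this class therefore differ from probabilities by \(O_\Pp(\sqrt{(|T|+1)/n}),\) uniformly (\cite{Ve}, Theorem 8.3.23). So with high probability, for every \(u\in\R^T,\) at least \(c_0n/2\) indices \(i\notin T\) satisfy \(|\zeta_i^Tu|\ge\|u\|/2.\) Work on this event and on the one in the hypothesis.

Let \(\mathcal V\) be the span of the eigenvectors of \(A\) with \(|\lambda|>\Lambda.\) Any \(u\in\mathcal V\) equals \(Au'\) with \(\|u'\|\le\|u\|/\Lambda.\) The rows of \(A\) and \(A'\) outside \(T\) agree, so \(\|u_{T^c}\|\le K\|u\|/\Lambda\) and \(\|u_T\|\ge\|u\|/2.\) For \(i\notin T,\)
\[(Au)_i=n^{-1/2}\zeta_i^Tu_T+(A'u_{T^c})_i,\qquad\|A'u_{T^c}\|\le\frac{\sqrt{c_0}}{16}\|u\|.\]
The first term has size at least \(\|u\|/(4\sqrt n)\) for at least \(c_0n/2\) indices. The second exceeds \(\|u\|/(8\sqrt n)\) in size for at most \(c_0n/4\) indices. Hence
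\begin{equation}\label{flat}
\Big|\Big\{i:|(Au)_i|\ge\frac{\|u\|}{8\sqrt n}\Big\}\Big|\ge\frac{c_0n}4\qquad\text{for all }u\in\mathcal V.
\end{equation}

Suppose \(\|A\|^{p-2}>128n\Lambda^p.\) Then \(\mathcal V\) contains a unit eigenvector \(u_*\) with eigenvalue \(\pm\|A\|.\) Let \(P\) be the orthogonal projection onto \(\mathcal V.\) By (\ref{flat}) for \(u_*,\) at least \(c_0n/4\) indices \(j\) satisfy
\[\|PA^{p-1}e_j\|\ge\|A\|^{p-2}|(Au_*)_j|\ge\frac{\|A\|^{p-2}}{8\sqrt n}.\]
Apply (\ref{flat}) to each of these vectors \(PA^{p-1}e_j,\) and use \(\|(I-P)A^p\|\le\Lambda^p.\) At least \(c_0^2n^2/16\) pairs \((i,j)\) then satisfy
\[|(A^p)_{ij}|\ge\frac{\|A\|^{p-2}}{64n}-\Lambda^p>2^p.\]
Tightness gives \(\Pp(|(A^p)_{12}|>2^p)\to0,\) so by exchangeability the expected number of such pairs is \(o(n^2).\) Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{tails}
If \(p\to\infty\) and \((\tilde A_p)_{12}\) is tight, then (\ref{W3}) holds. If moreover \(p\ge c\log n,\) then (\ref{LY}) holds.
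\end{lemma}

\begin{proof}
Since \(\|A\|\ge\max|A_{ij}|,\) a high probability bound \(\|A\|\le x_n\) forces \(n^2\Pp(|a_{11}|>x_n\sqrt n)\to0.\)

First take \(\tau=\sqrt n\) and \(A'=(A_{ij}\chi_{|A_{ij}|\le1}).\) Then \(\|\E[A']\|\le1,\) and the matrix Bernstein inequality (\cite{Ve}, Theorem 5.4.1) allows \(K=\log^2n.\) Lemma~\ref{spread} gives \(\|A\|\le n^\epsilon\) with high probability for each \(\epsilon>0,\) which implies (\ref{W3}).

Next take \(\tau=n^{1/2-\delta}\) and \(A'=\hat B,\) with \(k=0.\) Lemma~\ref{trunc} and \((R1)\) allow \(K=3.\) If \(p\ge c\log n,\) Lemma~\ref{spread} gives \(\|A\|\le C\) with high probability. So \(n^2\Pp(|a_{11}|>C\sqrt n)\to0,\) which is (\ref{LY}) by monotonicity.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}\label{s42}

Theorem~\ref{th2} shows that \((c)\) implies \((b),\) and \((b)\) contains \((a).\) Assume \((a).\) Lemma~\ref{tails} gives (\ref{LY}). By Theorem 1.2 of \cite{LY}, \(n^{2/3}(\lambda_1(M)-2)\) then converges to the Tracy--Widom distribution \(F_1\) for \(M=A,-A,B.\) Two properties of this continuous distribution function are needed: \(\log(1-F_1(x))\sim-\frac23x^{3/2}\) as \(x\to\infty\) (\cite{RRV}), and \(F_1(0)=0.83\ldots>\frac34\) (\cite{Bo}). Suppose that \(p/n^{2/3}\to t\in(0,\infty]\) along a subsequence.

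\smallskip
\textit{Case 1:} \(t<\infty.\) Take \(k=2.\) By (\ref{rem}), \((\tilde A_p)_{12}=\xi_1^T\Phi\xi_2+o_\Pp(1).\) Fix \(x>0.\) If \(\lambda_1(B)\ge2+xn^{-2/3}\) and \(n\) is large, then
\[\|\Phi\|_2\ge\frac{\lambda_1(B)^{p-2}}{\sqrt{nv_p}}\ge2c(t)e^{tx/2},\]
where \(c(t)>0\) does not depend on \(x.\) Lemma~\ref{forms} and \((a)\) now give
\[\Pp\big(|N(0,1)|\ge c(t)e^{tx/2}\big)\ge c_0(1-F_1(x)),\]
which is false for large \(x.\)

\smallskip
\textit{Case 2:} \(t=\infty.\) Choose \(x>0\) with \(F_1(-x)>\frac34.\) The event \(\{\|A\|\le2-xn^{-2/3}\}\) has probability at least \(\frac12\) for large \(n.\) Let \(l=\lfloor n^{2/3}\rfloor\) and \(t_n=p/n^{2/3}.\) On this event,
\[\tr\bar A^{2p}\le e^{-x(t_n-1)}\tr\bar A^{2l},\]
and \(\tr\bar A^{2l}=O_\Pp(1)\) by Lemma~\ref{traces} with \(k=0.\) Exchangeability gives \((A^p)_{12}^2=O_\Pp(n^{-2})\tr A^{2p}.\) So on the same event,
\[\frac n{v_p}(A^p)_{12}^2=O_\Pp(t_n^{3/2}e^{-xt_n})=o_\Pp(1).\]
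The limit law of \((\tilde A_p)_{12}\) would then have an atom at \(0,\) contradicting \((a).\)

Both cases are impossible, so \(p=o(n^{2/3}).\) \qed

\section{Small Powers}\label{s5}

This section proves Theorem~\ref{th3}. Take \(k=2\) and \(q=p-2.\) In part \((b),\) each side of the equivalence implies (\ref{W3}). For the CLT, this is Lemma~\ref{tails}. For (\ref{lind}), the minimum equals \(1\) when \(|a_{11}|>n^{1/2+\epsilon}\) and \(n\) is large, so \(n^2\Pp(|a_{11}|>n^{1/2+\epsilon})\to0\) for each \(\epsilon>0.\) We may therefore assume that either \(p\ge4\) is fixed, or \(p\to\infty,\) \(p=O(\log n),\) and (\ref{W3}) holds.

\subsection{Reduction to Outliers}

Call an eigenvalue \(\lambda\) of \(B\) \emph{inner} if \(|\lambda|\le2+1/p,\) and \emph{outer} otherwise. Put
\[\mathcal U=\frac1{nv_p}\sum_{\lambda\text{ outer}}\lambda^{2q}.\]

\begin{lemma}\label{outer}
Under the assumptions above, \((\tilde A_p)_{12}\Rightarrow N(0,1)\) if and only if \(\mathcal U\to0\) in probability.
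\end{lemma}

\begin{proof}
\underline{Step 1.} \emph{The inner eigenvalues.} We have
\begin{equation}\label{inner}
\max_{0\le l\le2q}\Big|\frac1n\sum_{\lambda\text{ inner}}(\lambda/2)^l-\mu_l\Big|=o_\Pp(p^{-10}).
\end{equation}
For fixed \(p,\) this is Wigner's semicircle law. For \(p\to\infty,\) the functions \((x/2)^l\chi_{|x|\le2+1/p}\) have uniformly bounded variation, and \(B-\gamma H\) has rank at most \(|S|+1.\) So (\ref{inner}) follows from interlacing, \((R1),\) and Lemma~\ref{trunc}. The case \(l=0\) shows there are \(o_\Pp(np^{-10})\) outer eigenvalues.

By (\ref{conv}), \(|\lambda|^q\le|\phi_p(\lambda)|\le4|\lambda|^q\) for outer \(\lambda,\) and \(|\phi_p(\lambda)|\le C2^p\) for inner \(\lambda.\) With (\ref{facts}) and (\ref{inner}), this gives
\begin{equation}\label{norms}
\mathcal U-o_\Pp(1)\le\|\Phi\|_2^2-1\le16\,\mathcal U+o_\Pp(1),\qquad\|\Phi\|^2\le16\,\mathcal U+o(1).
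\end{equation}

\underline{Step 2.} \emph{The remainder.} Let \(R=\max(2,(\frac1n\tr B^{2q})^{1/(2q)}).\) Then \(R^{2q}\le C4^p\|\Phi\|_2^2\) with high probability, and H\"older's inequality gives \(\|B^l\|_2\le\sqrt nR^l\) for \(l\le q.\) By (\ref{inner}) and the Cauchy--Schwarz inequality over the outer eigenvalues,
\[\max_{l\le q}R^{-l}\big|\tfrac1n\tr B^l-m_l\big|=o_\Pp(p^{-5}).\]
Truncating the squares of the coordinates of \(\xi_i\) at \(\sqrt n\) gives, for \(l\le q,\)
\[R^{-l}\,\E\big[\,|(X^TB^lX)_{ii}-\tfrac1n\tr B^l|\ \big|\,B\big]\le Cn^{-1/4}+2\E[a_{11}^2\chi_{|a_{11}|>n^{1/4}}]=o(p^{-5}).\]
A variance computation gives \(R^{-l}\E[\,|(X^TB^lX)_{12}|\mid B]\le n^{-1/2}.\)

For a series \(F=\sum F_lw^l,\) let \(|F|_R=\sum_{l\le p}R^{-l}|F_l|.\) This quantity is submultiplicative, and the estimates above show
\[|\mathcal M|_R\le2,\qquad R|Y_{12}|_R=O_\Pp(pn^{-1/2}),\qquad R\max_{i,j}|Y_{ij}|_R=o_\Pp(p^{-4}).\]
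The entry \((Y^d)_{12}\) is a sum of \(2^{d-1}\) products, each containing \(Y_{12}.\) Hence \(|(\mathcal E_p)_{12}|\le R^q\,o_\Pp(p^{-3}n^{-1/2}),\) and (\ref{schur}) becomes
\begin{equation}\label{rel}
(\tilde A_p)_{12}=\xi_1^T\Phi\xi_2+o_\Pp(1)\|\Phi\|_2.
\end{equation}

\underline{Step 3.} If \(\mathcal U\to0,\) the CLT follows from (\ref{norms}), (\ref{rel}), and Lemma~\ref{forms}. Conversely, assume the CLT. By (\ref{rel}) and Lemma~\ref{forms}, for each \(x>0,\)
\[\Pp(|(\tilde A_p)_{12}|\ge x/4)\ge c_0\Pp(\|\Phi\|_2\ge x)-o(1).\]
So \(\|\Phi\|_2\) is tight, and \(\xi_1^T\Phi\xi_2\Rightarrow N(0,1).\) By uniform integrability, for each \(\epsilon>0\) there is a constant \(K\) with
\[\E[\min((\xi_1^T\Phi\xi_2)^2,K)\mid B]\ge(1-\epsilon)\min(\|\Phi\|_2^2,2).\]
Taking expectations yields \(\limsup\E[\min(\|\Phi\|_2^2,2)]\le1.\) The lower bound in (\ref{norms}) now forces \(\mathcal U\to0.\)
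\end{proof}

\subsection{Proof of Theorem~\ref{th3}}

Both parts use an elementary fact: a sum of independent nonnegative variables \(V_i\) tends to \(0\) in probability if and only if \(\sum\E[\min(1,V_i)]\to0.\)

\smallskip
\textit{Proof of \((a).\)} If \(\mathcal U\to0,\) then \(\|B\|^{2q}\le n\) with high probability. Thus \(n^2\Pp(|a_{11}|>n^{(q+1)/(2q)})\to0,\) which is (\ref{fixed}).

Conversely, assume (\ref{fixed}), whose exponent is at least \(\frac83.\) Then \(\|J\|\to0,\) so \(\|\hat B\|\le3\) with high probability by \((R1).\) Also \(n\Pp(|a_{11}|>n^{1/2-\delta})\le n^{-0.3},\) so with high probability each row of \(L\) has at most three nonzero entries. By K\"onig's edge coloring theorem, these entries split into three matrices with at most one nonzero entry in each row and column. The triangle inequality for the Schatten norm gives \(\tr L^{2q}\le C\sum B_{ij}^{2q}.\)

Condition (\ref{fixed}) says that \(\Pp(a_{11}^{2q}>x)=o(x^{-2/(q+1)}).\) Since \(2/(q+1)<1,\)
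\[n^2\,\E[\min(1,n^{-q-1}a_{11}^{2q})]=n^{1-q}\int_0^{n^{q+1}}\Pp(a_{11}^{2q}>x)\,dx\to0.\]
Hence \(\tr L^{2q}=o_\Pp(n).\) Weyl's inequality gives \(|\lambda_i(B)|\le|\lambda_i(L)|+3,\) and there are \(o_\Pp(n)\) outer eigenvalues. Therefore \(\mathcal U\to0,\) and Lemma~\ref{outer} completes part \((a).\)

\smallskip
\textit{Proof of \((b).\)} Work on \(\Omega\) and on the event of Lemma~\ref{trunc}. Let \(\epsilon_n=n^{-\delta/4},\) and choose a constant \(\sigma>0\) with \((1+\sigma)^{2p}\le\sqrt n.\) For \(x\ge2+\sigma,\)
\[\Pi^T(x-H)^{-1}\Pi-g(x)I=x^{-1}\sum_{l\ge0}(2/x)^l(\Gamma_l-\mu_lI).\]
The terms with \(l>n^{\delta/4}\) are exponentially small by \((R1),\) and (\ref{short}) bounds the others. Since \(g(x)\ge1/x\) and \(\|\hat B-H\|\le Cn^{4\delta-1},\) uniformly in \(x\ge2+\sigma,\)
\[\Gamma(x):=\Pi^T(x-\hat B)^{-1}\Pi=g(x)(I+O(\epsilon_n)).\]

Let \(L_S=\Pi^TL\Pi.\) Conjugate \(x-B\) by \((x-\hat B)^{-1/2}\) and apply Sylvester's law of inertia. This shows that the number of eigenvalues of \(B\) above \(x\) equals the number of eigenvalues of \(\Gamma(x)^{1/2}L_S\Gamma(x)^{1/2}\) above \(1.\) By the min-max principle, the eigenvalues of the latter matrix are \(g(x)\lambda_i(L_S)(1+O(\epsilon_n)).\)

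The replaced positions form a matching, so the eigenvalues of \(L_S\) are \(\pm|B_{ij}|+O(n^{-\delta})\) over those positions. Let \(\theta_1\ge\theta_2\ge\dots\) be the numbers \(\max(1,|B_{ij}|),\) \(i<j,\) in decreasing order. Because \(1/g(x)=\rho^{-1}(x)\ge1+c,\) for all \(x\ge2+\sigma,\)
\[\theta_i>(1+C\epsilon_n)\rho^{-1}(x)\quad\Longrightarrow\quad\lambda_i(B)>x\quad\Longrightarrow\quad\theta_i>(1-C\epsilon_n)\rho^{-1}(x).\]
As \(0\le\theta\rho'(\theta)\le\rho(\theta)\) for \(\theta\ge1,\) it follows that \(\lambda_i(B)=\rho(\theta_i)(1+O(\epsilon_n))\) whenever \(\lambda_i(B)\) or \(\rho(\theta_i)\) exceeds \(2+2\sigma.\) The same holds for \(-B.\)

Now compare \(\mathcal U\) with
\[\mathcal U^*=\frac1{nv_p}\sum_{i<j}\rho(|B_{ij}|)^{2q}\chi_{|B_{ij}|>1}.\]
Both sums have \(O(n^{5\delta})\) terms; for \(\mathcal U\) this is a consequence of interlacing. Each term not matched in the previous paragraph is at most \((2+2\sigma)^{2q}/(nv_p)\le Cp^{3/2}n^{-1/2}.\) Since \(p\epsilon_n\to0,\)
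\[\mathcal U=(2+o(1))\,\mathcal U^*+o(1).\]
Finally, \(\mathcal U^*\) is a sum of \(N(N-1)/2\) i.i.d.\ nonnegative variables, and \(v_p/C_p\to1.\) So \(\mathcal U^*\to0\) in probability exactly when (\ref{lind}) holds, and Lemma~\ref{outer} completes the proof. \qed

\section*{Appendix}

\begin{lemma}\label{cat}
Relations (\ref{facts}) and (\ref{conv}) hold for \(p\ge2.\) As \(p\to\infty,\) \(v_p/C_p\to1\) and \(m_{p+1}^2/v_p\to0.\)
\end{lemma}

\begin{proof}
Let \(U_0=1,\) \(U_1=x,\) \(U_2=x^2-1,\dots\) be the orthonormal polynomials of \(\nu,\) whose generating function is \(\sum U_l(x)t^l=(1-xt+t^2)^{-1}.\) Substituting \(t=w\mathcal M\) gives
\[(1-xw)^{-1}=\mathcal M\sum_{l\ge0}(w\mathcal M)^lU_l(x).\]
Thus \(x^p=\sum_l\beta_lU_l(x),\) where \(\beta_l\) is the coefficient of \(w^p\) in \(\mathcal M(w\mathcal M)^l.\) The polynomial \(\phi_p(x)\) is the coefficient of \(w^p\) in \((\mathcal M-1)(1-xw)^{-1}=(w\mathcal M)^2(1-xw)^{-1},\) so \(\phi_p=\sum_l\beta_{l+2}U_l.\) Orthonormality gives
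\[\beta_0=m_p,\qquad\beta_1=m_{p+1},\qquad\beta_2=b_p,\qquad\sum_l\beta_l^2=C_p.\]
This proves the two integral formulas, and also \(v_p>0.\)

Stirling's formula gives \(C_l\asymp4^l(1+l)^{-3/2}.\) Hence \(\mu_l\le C(1+l)^{-3/2}\) and \(m_p^2+m_{p+1}^2=O(4^pp^{-3}),\) which yield the two limits and \(nv_p\asymp4^pr_p.\) The order of \(b_p^2/v_p\) follows from \(m_p\le b_p\le3m_p.\) Next, \(\sum\mu_l=\mathcal M(\frac12)=2.\) In the last sum in (\ref{conv}), the terms with \(l\ge p/2\) therefore contribute \(O(p^{-t}).\) The others contribute at most
\[Cp^{-3/2}\sum_{l<p/2}(1+l)^{-t}\le Cp^{-t}\sum_{l\ge0}(1+l)^{-3/2}.\qedhere\]
\end{proof}

\end{document}
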